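# Determinacy of Subgraph Counts Is Undecidable. Exact Counts and Induced Densities.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitney proved in 1932 that the numbers of copies of connected graphs satisfy no polynomial relation. Erdős, Lovász and Spencer proved in 1979 that the corresponding limit densities fill a ball. Neither result tells us which counts are functions of which, once the patterns may be disconnected. For homomorphism counts this is the bag determinacy problem for boolean conjunctive queries, which Kwiecień, Marcinkowski and Ostropolski-Nalewaja showed to be decidable.

We show that the problem becomes undecidable when copies are counted instead. For every fixed graph $q$ with at least three edges, no algorithm decides whether the subgraph counts of given graphs $F_1,\dots,F_m$ determine the subgraph count of $q$ in all finite simple graphs. The same holds for induced counts and every fixed $q$ with at least three vertices. For induced densities in large graphs it holds for every fixed $q$ with at least two vertices, so already for the edge density. In all three results each $F_i$ has at most two components. If all the $F_i$ are connected, the three problems are decidable.

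## 1. Introduction

### 1.1 The context

We study when some statistics of a graph fix the value of another one. Graphs are finite and simple. By $\mathrm{sub}(F,G)$ and $\mathrm{ind}(F,G)$ we denote the numbers of subgraphs and of induced subgraphs of $G$ isomorphic to $F$, and by $v(G)$ the number of vertices of $G$.

**Definition 1.** Let $q$ be a graph (the *query*) and $V$ a finite set of graphs (the *views*).

- For $\#\in\{\mathrm{sub},\mathrm{ind}\}$ we write $V\to_\# q$ if, for all graphs $G,G'$,
$$\big(\forall F\in V\ \ \#(F,G)=\#(F,G')\big)\ \Longrightarrow\ \#(q,G)=\#(q,G').$$
- Call $\mathrm{ind}(F,G)/v(G)^{v(F)}$ the *density* of $F$ in $G$. We write $V\to_{\lim}q$ if for every $\varepsilon>0$ there is $\eta>0$ with the following property. Whenever two graphs have at least $1/\eta$ vertices and their densities of each $F\in V$ differ by at most $\eta$, their densities of $q$ differ by at most $\varepsilon$.

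Graph theory has mostly approached such questions by proving independence. The counts of connected graphs are algebraically independent [17], and the density vectors of finitely many connected graphs with at least two vertices are dense in a ball [2]. Disconnected patterns do create dependencies, and these are a standard tool in graph reconstruction [6].

Database theory calls the question *determinacy* [15], and asks it about homomorphism counts, which are the answers to boolean conjunctive queries under bag semantics. Kwiecień, Marcinkowski and Ostropolski-Nalewaja [8] solved it for relational structures. Discard the views that have no homomorphism to the query, and represent every remaining structure by the multiplicities of its components. Determinacy then holds exactly when the vector of the query lies in the span of the vectors of the views. They also showed that the problem is undecidable for *unions* of queries, where a view can spell out a polynomial of one's choice.

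An instance of Definition 1 has no unions and no coefficients. It is a bare list of unlabelled graphs, so one might expect it to fall on the decidable side.

### 1.2 The contribution (and what remains open)

Counts of copies do have dependencies which homomorphism counts lack. Let $P_n$ be the path on $n$ vertices, and let $+$ denote disjoint union.

**Example 2.** Two distinct edges are either disjoint or form a path. Hence
$$\mathrm{sub}(P_3,G)=\tbinom{\mathrm{sub}(K_2,G)}{2}-\mathrm{sub}(K_2+K_2,G),$$
and $\{K_2,\,K_2+K_2\}\to_{\rm sub}P_3$. For homomorphism counts the second view is the square of the first and adds nothing.

**Example 3.** Counting the edges inside triples of vertices gives
$$(v(G)-2)\,\mathrm{ind}(K_2,G)=\mathrm{ind}(K_2+K_1,G)+2\,\mathrm{ind}(P_3,G)+3\,\mathrm{ind}(K_3,G),$$
so $\{K_2+K_1,P_3,K_3\}\to_{\lim}K_2$.

Our main result says that such dependencies have no effective description, even when the query is the triangle.

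**Theorem 1.** *Let $\#=\mathrm{sub}$ and let $q$ be a fixed graph with at least three edges, or let $\#=\mathrm{ind}$ and let $q$ be a fixed graph with at least three vertices. It is undecidable, and in fact co-r.e.-complete, whether a given $V$ satisfies $V\to_\# q$. This holds even if every view has at most two components.*

In particular, no computable function of $V$ bounds the size of the smallest counterexample. For databases we get:

**Corollary 4.** *Bag determinacy of boolean conjunctive queries with inequalities is undecidable, even for a fixed query, over a schema with one unary and one binary relation.*

Indeed, translate a graph $F$ into the query with a unary atom for each vertex, atoms $E(x,y),E(y,x)$ for each edge, and inequalities between all pairs of variables. A database defines a simple graph $G$: the vertices come from the unary relation, and the edges are the symmetric pairs of $E$. The query returns $\mathrm{aut}(F)\cdot\mathrm{sub}(F,G)$.

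One could suspect that Theorem 1 is an effect of knowing the counts to the last digit. For induced subgraphs it is not.

**Theorem 2.** *Let $q$ be a fixed graph with at least two vertices. It is undecidable whether a given $V$ satisfies $V\to_{\lim}q$. This holds even if every view has at most two components.*

So no algorithm can tell whether finitely many induced densities of a graphon determine its edge density. The following easy facts, proved in Appendix B, show where undecidability stops.

**Proposition 5.** *The following are decidable:*

1. *each of $\to_{\rm sub}$, $\to_{\rm ind}$, $\to_{\lim}$, for arbitrary $q$ and connected views;*
2. *$\to_{\rm ind}$ for $v(q)\le2$, and $\to_{\lim}$ for $v(q)=1$;*
3. *the variant of $\to_{\lim}$ with $\mathrm{sub}$ in place of $\mathrm{ind}$.*

Thus the bound of two components is optimal, and both induced problems are classified for every fixed query.

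**Future work.** We do not classify $\to_{\rm sub}$ for queries with at most two edges. Our reductions also need an unbounded number of views, and counterexamples of unbounded degree. We do not know what happens when either is bounded.

### 1.3 The tools. And earlier work.

We publish the counts of all small connected graphs, apart from a few *hidden* ones. By the product formula known as Kocay's lemma [6], a view $A+B$ then imposes one linear equation on the differences between the hidden counts of $G$ and $G'$. A published count may occur in this equation as a coefficient. We arrange for the equations to have a nonzero solution exactly when the published counts are a zero of a given polynomial.

Encoding a polynomial by a linear system is an old idea [16]. The reduction for unions in [8], which builds on [5] and [15], can also be read in this way. The difficulty here is that we cannot choose the equations, since they are dictated by the ways in which two graphs overlap. Sections 5 and 7 construct families of graphs whose overlaps can be programmed. Section 6 links such a family to an arbitrary fixed query.

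Theorem 1 is a reduction from Hilbert's Tenth Problem [10]. Theorem 2 is a reduction from the theorem of Hatami and Norine [4] on linear inequalities between densities. It borrows averaging over a rooted subgraph from Razborov [11], and the use of graphs without nontrivial modules from [4]. In both proofs, counterexamples are built with the help of [2]. Realizing prescribed counts exactly has been studied in [1, 12, 13]. We need only a crude statement of this kind (Lemma 10), for which we claim no novelty and include a proof.

The undecidability results closest to ours are [4] and the recent theorem on bag containment [7]. Both concern inequalities, and undecidability of inequalities does not carry over to determinacy by itself. For non-induced densities, for instance, inequalities are undecidable by [4] while determinacy is decidable by Proposition 5. On the positive side, Seppelt [14] extended the criterion of [8] to certain infinite families of homomorphism counts. As far as we know, the decidability of the three problems of Definition 1 had not been settled.

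## 2. Preliminaries

### 2.1 Counting notions

Isomorphic graphs are identified. Views and queries have at least one vertex, while the graphs in which we count may have none.

**Two semantics at once.** The symbol $\#$ stands for $\mathrm{sub}$ or $\mathrm{ind}$, and four terms are read accordingly.

| | $\#=\mathrm{sub}$ | $\#=\mathrm{ind}$ |
|---|---|---|
| *copy* of $F$ in $G$ | subgraph isomorphic to $F$ | induced subgraph isomorphic to $F$ |
| *size* $\lvert F\rvert$ | number of edges | number of vertices |
| *union* of copies | union of their vertices and edges | subgraph induced by their vertices |
| two copies *touch* | they share a vertex | they share a vertex or an edge of $G$ joins them |

For connected $C$ we have $\#(C,G+G')=\#(C,G)+\#(C,G')$. Let $\mathcal C_k$ be the set of connected graphs with at least $2$ and at most $k$ vertices.

**Covers.** Let $c(A,B;C)$ be the number of ordered pairs consisting of a copy of $A$ in $C$ and a copy of $B$ in $C$ whose union is $C$. The pair $(A,B)$ *covers* $C$ if this number is positive. In that case
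$$\max(|A|,|B|)\le|C|\le|A|+|B|\qquad\text{and}\qquad v(C)\le v(A)+v(B).$$

**Blow-ups and limits.** A *blow-up* of a graph replaces its vertices by independent sets and its edges by complete bipartite graphs. A *limit* is a function
$$\varphi(F)=\lim_i\ \mathrm{ind}(F,G_i)/v(G_i)^{v(F)},$$
where $v(G_i)\to\infty$ and the sequence converges for every $F$. Note that $\varphi(K_1)=1$.

Every sequence of graphs with $v(G_i)\to\infty$ has a subsequence defining a limit. Hence $V\to_{\lim}q$ holds if and only if any two limits that agree on $V$ agree on $q$.

Given limits $\varphi_0,\varphi_1$ and numbers $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$, disjoint unions of blow-ups give a limit $\varphi$, their *mixture*, with
$$\varphi(C)=\lambda_0^{v(C)}\varphi_0(C)+\lambda_1^{v(C)}\varphi_1(C)\qquad\text{for all connected }C.\tag{1}$$
See [9] for this standard material.

### 2.2 Graph theoretic tools

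Sorting pairs of copies by their union gives the product formula.

**Fact 6** ([6]). *For connected $A,B$ and every $G$,*
$$\#(A,G)\,\#(B,G)=c(A,B;A+B)\,\#(A+B,G)+\sum_{C\text{ connected}}c(A,B;C)\,\#(C,G),$$
*and $c(A,B;A+B)>0$. The formula for $\mathrm{ind}$ also holds for limits, with the sum restricted to $v(C)=v(A)+v(B)$.*

It is classical that every count is a polynomial in connected counts. We need to know a little about this polynomial.

**Lemma 7.** *Let $q$ be a graph, without isolated vertices if $\#=\mathrm{sub}$. One can compute an identity*
$$\#(q,G)=\sum_{C\text{ connected},\ |C|=|q|}\alpha_C\,\#(C,G)+\Pi(G)$$
*in which some $\alpha_C$ is nonzero and $\Pi$ is a polynomial in the counts of connected graphs of size less than $|q|$. All graphs involved have at most $v(q)$ vertices. For $\#=\mathrm{ind}$, an identity of the same form holds for limits, with the same $\alpha_C$.*

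Write $t(F,G)=\hom(F,G)/v(G)^{v(F)}$ for the homomorphism density.

**Fact 8** (Erdős, Lovász, Spencer [2]). *For $k\ge2$, the closure of the set of all vectors $(t(C,G))_{C\in\mathcal C_k}$ has nonempty interior.*

**Corollary 9.** *There is a cube $Q\subseteq\mathbb R^{\mathcal C_k}$ with nonempty interior and the following property. For every $\eta>0$ and all sufficiently large $m$, each point of $Q$ is within $\eta$, in every coordinate, of $(\#(C,H)/m^{v(C)})_C$ for some $m$-vertex graph $H$. For $\#=\mathrm{ind}$, each point of $Q$ is the restriction of a limit to $\mathcal C_k$.*

**Lemma 10.** *For every $k\ge2$ there is an integer $\kappa$ such that the following holds for all integers $n\ge1$. If $\delta\in\mathbb Z^{\mathcal C_k}$ and $|\delta_C|\le n^{v(C)}$ for all $C$, then there are graphs $G,G'$ with $v(G)=v(G')\le\kappa n$ and $\#(C,G)-\#(C,G')=\delta_C$ for all $C\in\mathcal C_k$.*

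Lemma 7, Corollary 9 and Lemma 10 are proved in Appendix A.

### 2.3 The sources of undecidability

**Fact 11.**

1. (Matiyasevich [10]) *It is r.e.-complete whether a given polynomial with integer coefficients has an integer zero.*
2. (Hatami, Norine [4, Theorem 2.12]) *It is undecidable, given graphs $H_i$ and integers $a_i$, whether $\sum_i a_i\,t(H_i,G)\ge0$ for every graph $G$.*

## 3. Hidden graphs and their equations

Both reductions produce sets of views of the same form.

**Definition 12.** A *system* $(U,E)$ consists of:

- a finite set $U$ of connected graphs with at least two vertices, called *hidden*;
- a finite set $E$ of pairs $(A,B)$ of connected graphs, with $B\notin U$.

The system has an unknown $\delta_C$ for every $C\in U$. Each pair $(A,B)\in E$ contributes the *equation*
$$x_B\,\delta_A=\sum_{C\in U}c(A,B;C)\,\delta_C.\tag{2}$$
Here $x_B$ is a parameter, and the left side is $0$ when $A\notin U$. The *limit equation* is the same, with $\#=\mathrm{ind}$ and the sum restricted to $v(C)=v(A)+v(B)$.

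Given also a query $q$, let $k$ be the maximum of $v(q)$, of $v(C)$ for $C\in U$, and of $v(A)+v(B)$ for $(A,B)\in E$. The *views of the system* are
$$V=\{K_1\}\ \cup\ (\mathcal C_k\setminus U)\ \cup\ \{A+B:(A,B)\in E\}.$$

**Lemma 13.** *Graphs $G,G'$ have the same counts of all views of the system if and only if both of the following hold:*

- *they have the same counts of $K_1$ and of all graphs in $\mathcal C_k\setminus U$;*
- *the numbers $\delta_C=\#(C,G)-\#(C,G')$ satisfy the equations, with $x_B=\#(B,G)$.*

*The same is true for limits and the limit equations.*

*Proof.* Assume the first condition, and subtract Fact 6 for $G'$ from Fact 6 for $G$. Since $B$ is not hidden, the left side becomes the left side of (2). The sum over connected graphs becomes the right side of (2). So the counts of $A+B$ agree exactly when (2) holds. The argument for limits is identical. ∎

## 4. The exact case. The main result.

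This section derives Theorem 1 from the following **Main Lemma**, whose proof occupies Sections 5 and 6.

**Lemma 14.** *Let $C_0$ be a connected graph with $|C_0|\ge3$, and let $\Phi\in\mathbb Z[x_0,\dots,x_r]$. One can compute a system $(U,E)$, cycles $Z_0,\dots,Z_r\notin U$ of distinct lengths, and polynomials $g_C\in\mathbb Q[x_0,\dots,x_r]$ for $C\in U$, such that:*

**(A)** *$C_0$ is hidden, all other hidden graphs have greater size, and $g_{C_0}$ is a nonzero constant.*

**(B)** *The equations have no parameters other than $x_i=x_{Z_i}$. For all real values $x$ of these, the solutions are exactly the vectors $\delta_C=g_C(x)\,d$, where $d\in\mathbb R$ and $\Phi(x)\,d=0$.*

**(C)** *If $L$ is the greatest length of a cycle $Z_i$, then $L\cdot\deg g_C<v(C)$ for every $C\in U$.*

**Proof of Theorem 1.** Counterexamples can be enumerated, so the problem is co-r.e.

If $\#=\mathrm{ind}$, put $q'=q$. If $\#=\mathrm{sub}$, let $q'$ be $q$ without its $j\ge0$ isolated vertices. Then
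$$\mathrm{sub}(q,G)=\mathrm{sub}(q',G)\binom{v(G)-v(q')}{j}.\tag{3}$$
Apply Lemma 7 to $q'$ and fix $C_0$ with $\alpha_{C_0}\ne0$. We have $|C_0|=|q|\ge3$.

Given $p\in\mathbb Z[z_1,\dots,z_r]$, apply Lemma 14 to $C_0$ and
$$\Phi(x)=p(x_1-x_0,\dots,x_r-x_0).$$
Let $V$ be the set of views of the resulting system. By Fact 11(1), it suffices to show that $V\to_\#q$ if and only if $p$ has no integer zero.

*Suppose $p$ has no integer zero,* and let $G,G'$ agree on $V$. The parameters $x_i=\#(Z_i,G)$ are integers, so $\Phi(x)\ne0$. By Lemma 13 and (B), all the $\delta_C$ vanish. Thus $G$ and $G'$ agree on all connected graphs with at most $k$ vertices. By Lemma 7 and (3), they agree on $q$.

*Suppose $p(z)=0$ for an integer vector $z$.* Put $z_0=0$. Let $d$ be a positive integer clearing the denominators of all the $g_C$, and take $\kappa$ from Lemma 10. For a large integer $n$, put
$$x_i=(\kappa n)^L+\max_l|z_l|+z_i\qquad(0\le i\le r).$$
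Then $\Phi(x)=0$. Let $\delta_C=g_C(x)\,d$ for $C\in U$, and $\delta_C=0$ for $C\in\mathcal C_k\setminus U$. These numbers are integers. By (C), they satisfy $|\delta_C|\le n^{v(C)}$ once $n$ is large enough.

Lemma 10 gives two graphs $G_0,G_0'$, with the same number of vertices and at most $\kappa n$ of them, whose counts differ by $\delta$. We have
$$\#(Z_i,G_0)\le(\kappa n)^L\le x_i.$$
For each $i$, add $x_i-\#(Z_i,G_0)$ disjoint copies of $Z_i$ to both graphs. Also add $v(q)$ isolated vertices to both. Call the results $G$ and $G'$.

The differences of connected counts have not changed, and now $\#(Z_i,G)=x_i$. By (B) and Lemma 13, the graphs $G,G'$ agree on $V$. By (A) and Lemma 7,
$$\#(q',G)-\#(q',G')=\alpha_{C_0}\delta_{C_0}\ne0.$$
The binomial factor in (3) is positive and is the same for both graphs. So they disagree on $q$. ∎

## 5. Proof of Lemma 14. Part 1.

Here we build a system which encodes $\Phi$ but does not yet involve $C_0$.

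### 5.1 From a polynomial to linear constraints

A *scheme* has *cells* $1,\dots,N$, a *weight* $w_j\in\{1,x_0,\dots,x_r\}$ for each cell, and a list of *constraints*. A constraint is a set $J$ of cells, marked as *plain* or *weighted*. It requires of real numbers $d_1,\dots,d_N$ that
$$\sum_{j\in J}d_j=0\quad\text{(plain)}\qquad\text{or}\qquad\sum_{j\in J}w_jd_j=0\quad\text{(weighted)}.$$

**Lemma 15.** *One can compute a scheme and integer polynomials $f_1=1,f_2,\dots,f_N$ such that, for every $x$, the constraints hold if and only if $d_j=f_j(x)\,d_1$ for all $j$ and $\Phi(x)\,d_1=0$.*

*Proof.* Start with cell $1$, of weight $1$. A new cell $j$ can be introduced in two ways, each with one constraint that defines $d_j$.

- Choose a set $I$ of earlier cells, give $j$ any weight, and add the plain constraint $I\cup\{j\}$. Then $f_j=-\sum_{l\in I}f_l$.
- Choose an earlier cell $l$ of weight $x_i$, give $j$ weight $1$, and add the weighted constraint $\{l,j\}$. Then $f_j=-x_if_l$.

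The first operation provides negation, duplication into a cell of any weight, and addition. The second provides multiplication by a variable. So we can reach a cell $j$ with $f_j=\Phi$. Finish by adding the plain constraint $\{j\}$. ∎

### 5.2 From linear constraints to flowers

A *flower* is a nonempty family of cycles, its *petals*, which share one common vertex and are otherwise disjoint. It is determined by the multiset of the lengths of its petals. The only cycles in a flower are its petals, and any nonempty set of petals forms an induced subgraph. Therefore:

**Observation 16.** *In both semantics, the copies of a flower $A$ in a flower $C$ are the sets of petals of $C$ with the same multiset of lengths as $A$. The union of two such copies is $C$ exactly when every petal belongs to at least one of them.*

We use the following *types* of petals:

- one type for each variable $x_i$, for each cell and for each constraint (these types are called *switches*);
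- two further types, $\beta$ and $\pi$.

Give the types distinct lengths, all greater than $\ell_0=\max(v(C_0),4)$. The length $M$ of $\pi$ is the greatest, and will be fixed in Section 6. Let $Z_i$ be the cycle of type $x_i$.

For a set $S$ of switches, let $F(S)$ be the flower with two petals of each type in $S$, one petal of every other switch, one $\beta$ petal and two $\pi$ petals. For a cell $j$, let $S_j$ consist of the switch $j$ and all constraints containing $j$.

The set $U_1$ of hidden flowers consists of
$$F_j=F(S_j)\ \text{ for every cell } j,\qquad F_j^+=F(S_j\cup\{x_i\})\ \text{ whenever } w_j=x_i.$$
These flowers are pairwise distinct. The set $E_1$ consists of the following pairs.

- $(F_j,Z_i)$, whenever $w_j=x_i$.
- $(A_J,B_J)$, for each constraint $J$. The flower $A_J$ is $F(\{J\})$ without its $\beta$ petal. If $J$ is weighted, $B_J$ has one $\beta$ petal and one petal of each switch other than $J$. If $J$ is plain, $B_J$ is the same flower without the petals of the variable types.

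None of $A_J,B_J,Z_i$ is in $U_1$, since each of them lacks $\beta$ or $\pi$. Rescale the unknowns by
$$d_j=2^{|S_j|}\,\delta_{F_j},\qquad d_j^+=2^{|S_j|+1}\,\delta_{F_j^+},$$
and put $d_j^+=0$ if $w_j=1$.

**Lemma 17.** *The equations of $(U_1,E_1)$ hold if and only if $d_j+d_j^+=w_jd_j$ for every cell $j$ and the numbers $d_j$ satisfy the scheme.*

*Proof.* The only hidden flowers covered by $(F_j,Z_i)$ are $F_j$, in one way, and $F_j^+$, in two ways. So the equation of this pair is $x_i\delta_{F_j}=\delta_{F_j}+2\delta_{F_j^+}$, that is, $x_id_j=d_j+d_j^+$.

Let $J$ be weighted. The flower $F(S)$ contains $A_J$ only if $J\in S$. Suppose so, and count the covers of $F(S)$ by $(A_J,B_J)$. The choice of petals is forced for the types $J$, $\beta$, $\pi$ and for the switches outside $S$. For each switch in $S\setminus\{J\}$, one of its two petals goes to $A_J$ and the other to $B_J$. This gives $2^{|S|-1}$ covers. So the equation is
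$$0=\tfrac12\sum_{j\in J}(d_j+d_j^+).$$
In view of the previous paragraph, this is the weighted constraint $J$.

If $J$ is plain, the count is the same, except that $F(S)$ is not covered when $S$ contains a variable. The equation is then $0=\frac12\sum_{j\in J}d_j$. ∎

## 6. Proof of Lemma 14. Part 2.

We now connect $C_0$ to $F_1$ by a *ladder* of hidden graphs. Consecutive graphs of the ladder will be covered by a pair which covers no other hidden graph. There are four steps.

**Step 1. Growing.** Put $s_0=|C_0|$ and $s_{i+1}=2s_i-2$. Since $s_0\ge3$, this sequence is strictly increasing.

**Lemma 18.** *One can compute connected graphs $C_1,C_2,\dots$ and $A_i,B_i$ $(i\ge0)$ such that:*

- *$|C_i|=s_i$ and $|A_i|=|B_i|=s_i-1$;*
- *$(A_i,B_i)$ covers both $C_i$ and $C_{i+1}$;*
- *no $A_i$ or $B_i$ is one of the graphs $C_j$;*
- *no $C_i$ has a cycle longer than $\ell_0$.*

*Proof.* Suppose $C_i$ is given. Every connected graph with at least two vertices has two vertices which are not cut vertices. Apply this to $C_i$ if $\#=\mathrm{ind}$, and to its line graph if $\#=\mathrm{sub}$. Deleting one or the other vertex (respectively edge, along with any vertex that becomes isolated) gives connected graphs $A_i,B_i$ of size $s_i-1$ whose union is $C_i$.

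To get $C_{i+1}$, take disjoint copies of $A_i$ and $B_i$. Join them by one edge if $\#=\mathrm{ind}$, and glue them at one vertex if $\#=\mathrm{sub}$. This creates no new cycles.

Since $s_i-s_{i-1}=s_{i-1}-2$, the number $s_i-1$ belongs to the sequence only if $i=1$ and $s_0=3$. So the third condition can fail only in this case, and then we make the first choices by hand.

- For $\#=\mathrm{sub}$, take $A_0=B_0=P_3$. This pair covers every connected graph with three edges, and also $P_5$ and $K_{1,4}$. Let $(C_1,A_1)$ be $(P_5,P_4)$ or $(K_{1,4},K_{1,3})$.
- For $\#=\mathrm{ind}$, take $A_0=B_0=K_2$. This pair covers $P_3$, $K_3$, $P_4$ and $K_4$. Let $(C_1,A_1)$ be $(P_4,P_3)$ or $(K_4,K_3)$.

In each case, pick an option with $A_1\ne C_0$ and put $B_1=A_1$. Then continue as before. ∎

**Step 2. Fixing the long petal.** Let $F_*$ be $F_1$ with one $\pi$ petal removed. Its size is $M+b$, where $b$ does not depend on $M$. Choose $t\ge2$ so large that $M:=s_t-b$ exceeds all the other lengths, and
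$$M>b+1,\qquad M>L\,(1+\max_j\deg f_j).\tag{4}$$
Put $s=s_t$, so that $|F_*|=s$. Every flower with two $\pi$ petals has size at least $2M-1$, which is greater than $s$.

Let $A_*$ be $F_*$ without its $\beta$ petal, and let $B_*$ consist of one $\beta$ petal and one $\pi$ petal. The pair $(A_*,B_*)$ covers $F_*$, with the $\pi$ petal shared, and it covers $F_1$, with the $\pi$ petals distinct. It covers no other flower of $U_1$, because all switch petals have to come from $A_*$.

**Step 3. Changing shape at a fixed size.** Let $I$ be the connected graph of size one. This is $K_2$ for $\mathrm{sub}$ and $K_1$ for $\mathrm{ind}$. If $A$ is connected and has size $s-1$, then the connected graphs of size $s$ covered by $(A,I)$ are exactly those containing a copy of $A$. Call any two distinct such graphs *neighbours*.

**Lemma 19.** *Any two connected graphs of size $s$ are linked by a sequence of neighbours.*

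*Proof.* We link every such graph to the star. Fix a vertex $o$, and call a leaf adjacent to $o$ a *spoke*. Suppose that some vertex other than $o$ is not a spoke.

If $\#=\mathrm{ind}$, delete such a vertex at the greatest possible distance from $o$. If $\#=\mathrm{sub}$, delete an edge of a cycle or, if there is no cycle, a vertex farthest from $o$. In each case what remains is connected, has size $s-1$, and contains $o$ and all the spokes.

Now attach a new spoke. The result is equal to the previous graph or is a neighbour of it, and it has more spokes. So the process ends at the star. ∎

Among the connected graphs of size $s$, let $\mathcal X$ consist of those covered by $(A_{t-1},B_{t-1})$, and $\mathcal Y$ of those covered by $(A_*,B_*)$. We have $C_t\in\mathcal X$ and $F_*\in\mathcal Y$.

Take a *shortest* sequence of neighbours $D_0,\dots,D_m$ from $\mathcal X$ to $\mathcal Y$, where possibly $m=0$. For $1\le i\le m$, let $(A_i',I)$ be a pair witnessing that $D_{i-1}$ and $D_i$ are neighbours. Minimality gives three facts:

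- $D_0$ is the only $D_j$ in $\mathcal X$;
- $D_m$ is the only $D_j$ in $\mathcal Y$;
- $(A_i',I)$ covers no $D_j$ other than $D_{i-1}$ and $D_i$.

**Step 4. The system.** The ladder is the sequence
$$C_0,\dots,C_{t-1},\ D_0,\dots,D_m,\ F_1.$$
The *ladder pairs* are $(A_i,B_i)$ for $i<t$, the pairs $(A_i',I)$, and $(A_*,B_*)$. Let $U$ be $U_1$ together with the ladder, and let $E$ be $E_1$ together with the ladder pairs.

**Lemma 20.** *$(U,E)$ is a system. The pairs of $E_1$ have the same equations in it as in $(U_1,E_1)$. Each ladder pair consists of graphs which are not hidden, and the hidden graphs it covers are exactly the corresponding two consecutive graphs of the ladder.*

*Proof.* The hidden graphs fall into three groups. The $C_i$ have size less than $s$ and no cycle longer than $\ell_0$. The $D_j$ have size $s$. The flowers of $U_1$ have size greater than $s$. No hidden graph has size $1$, and none has size $s-1$, because $t\ge2$.

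First we check which members of pairs are hidden.

- $A_i$ and $B_i$ are not, by Lemma 18 and because their size is less than $s$.
- $A_i'$ and $I$ are not, because of their sizes.
- $A_*,B_*,B_J,Z_i$ are proper subflowers of $F_*$. They have size less than $s$ and contain a cycle longer than $\ell_0$, so they are not hidden.
- $A_J$ has size greater than $s$ and is not in $U_1$, so it is not hidden.

Next we check what the pairs cover.

- The first member of a pair of $E_1$ has size greater than $s$. So such a pair covers no graph of $U\setminus U_1$.
- $(A_i,B_i)$ covers only graphs with sizes from $s_i-1$ to $s_{i+1}$. A covered connected graph of size $s_i-1$ equals $A_i$, which is not hidden. This leaves $C_i$ and $C_{i+1}$ if $i<t-1$, and $C_{t-1}$ and $D_0$ if $i=t-1$.
- $(A_i',I)$ covers only graphs of size $s-1$ or $s$. This leaves $D_{i-1}$ and $D_i$.
- Graphs covered by $(A_*,B_*)$ contain a long cycle, so none of them is a $C_i$. This leaves $D_m$ and $F_1$. ∎

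So the equation of each ladder pair has the form $0=a\,\delta_C+a'\,\delta_{C'}$, where $C,C'$ are consecutive in the ladder and $a,a'$ are positive integers. Together these equations say exactly that every unknown on the ladder is a fixed nonzero rational multiple of $d:=d_1$.

By Lemmas 15 and 17, the remaining equations say exactly that
$$d_j=f_j(x)\,d,\qquad d_j^+=(w_j-1)f_j(x)\,d,\qquad \Phi(x)\,d=0.$$
This defines the polynomials $g_C$ and proves (A) and (B). On the ladder the $g_C$ are constant. The flowers of $U_1$ have more than $M$ vertices, so (4) gives (C). All steps are effective. Lemma 14, and with it Theorem 1, is proved. ∎

## 7. The limit case

In this section we prove Theorem 2. From now on $\#=\mathrm{ind}$. Fix $q$ with $v(q)\ge2$. By Lemma 7, fix a connected graph $C_0$ with $v(C_0)=v(q)$ and $\alpha_{C_0}\ne0$.

The previous proof fails here for two reasons. Densities are real numbers, so Hilbert's Tenth Problem does not apply directly. And the limit equations ignore copies that share vertices, so flowers are of no use. We replace these two ingredients in turn.

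### 7.1 An inequality between connected graphs

Homomorphism densities are unchanged by blow-ups with parts of equal size. So an inequality as in Fact 11(2) holds for all graphs if and only if it holds in all limits. In a limit, and for any $h\ge v(H)$, the homomorphism density of $H$ is a computable integer combination of the values $\varphi(F)$ with $v(F)=h$. Hence the following is undecidable: given $h\ge2$ and integers $a_F$ indexed by the $h$-vertex graphs, does
$$\sum_Fa_F\,\varphi(F)\ge0\quad\text{hold for every limit }\varphi\,?\tag{$\star$}$$

Fix an instance, and write $f(G)=\sum_Fa_F\,\mathrm{ind}(F,G)$. Put
$$m=v(q)+h+1\ge5,\qquad N=m+h.$$
Let $F^\circ$ be obtained from the disjoint union of $F$ and an $m$-cycle by joining one vertex of the cycle to every vertex of $F$. This is a connected graph on $N$ vertices. Define
$$g(\varphi)=\sum_Fa_F\,\varphi(F^\circ)+\varphi(P_N).$$

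**Lemma 21.**

1. *If $(\star)$ holds, then $g(\varphi)\ge\varphi(P_N)$ for every limit $\varphi$.*
2. *If $(\star)$ fails, then $g$ takes both positive and negative values on limits.*

*Proof.* For an induced $m$-cycle $Z$ of $G$ and a vertex $z$ of $Z$, let $W(Z,z)$ be the set of vertices outside $Z$ whose only neighbour in $Z$ is $z$. Since $m>h+1$, the graph $F^\circ$ has exactly one $m$-cycle, and exactly one vertex of this cycle has further neighbours. Therefore
$$\sum_Fa_F\,\mathrm{ind}(F^\circ,G)=\sum_{(Z,z)}f\big(G[W(Z,z)]\big).\tag{5}$$

(1) If $(\star)$ holds, then $f(H)\ge-o(n^h)$ uniformly over graphs $H$ with at most $n$ vertices, since otherwise a subsequence would give a limit violating $(\star)$. For an $n$-vertex graph $G$, the sum on the right of (5) has at most $n^m$ terms. So it is at least $-o(n^N)$.

(2) A *module* is a set of vertices such that every vertex outside it is adjacent to all of it or to none of it. In the $m$-cycle and in $P_N$, the only module with more than one vertex is the whole vertex set. So an induced copy of either graph lies inside a given module of $G$ or meets it in at most one vertex.

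It follows that blow-ups of $P_N$ have no induced $m$-cycle. Those with equal parts therefore give a limit with $g>0$.

If $(\star)$ fails, there are $\gamma>0$ and graphs $H$ with arbitrarily large $n=v(H)$ and $f(H)\le-\gamma n^h$. Let $a$ be a positive integer. Form $G$ from the blow-up of the $m$-cycle with parts $I_1,\dots,I_m$ of size $an$, by adding $H$ and joining it completely to $I_1$. The sets $I_1,\dots,I_m$ and $V(H)$ are modules of $G$.

Consider an induced $m$-cycle $Z$ that does not lie inside $H$. It meets each of these modules at most once. A vertex of $H$ would have at most one neighbour on $Z$, so $Z$ consists of one vertex from each $I_j$. There are $(an)^m$ such cycles. For each of them, $W(Z,z)$ is $V(H)$ if $z\in I_1$, and is empty otherwise.

If $Z$ lies inside $H$, then so does $W(Z,z)$. Every induced $P_N$ also lies inside $H$, because $N>m+1$. So (5) gives
$$\sum_Fa_F\,\mathrm{ind}(F^\circ,G)+\mathrm{ind}(P_N,G)\le(-\gamma a^m+K)\,n^N,$$
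where $K$ depends on neither $a$ nor $n$. Fix $a$ with $\gamma a^m>K$. Since $v(G)=(am+1)n$, letting $n$ grow gives a limit with $g<0$. ∎

Repeating graphs as necessary, write
$$g(\varphi)=\sum_{t=1}^T\varepsilon_t\,\varphi(B_t),\qquad\varepsilon_t\in\{1,-1\},$$
with $P_N$ among the $B_t$. Every $B_t$ is connected, has $N$ vertices, and has no clique on more than $h+1$ vertices.

### 7.2 A frame which gives names to vertices

Take the set of *labels*
$$\Sigma=\{a_0,\dots,a_T,\ \ b_0,\dots,b_T,\ \ u_1,\dots,u_N,\ \ u_1',\dots,u_{N+1}'\}.$$
The *frame* $R$ consists of the following disjoint parts:

- a clique $Q_\sigma$ with one distinguished vertex, its *port*, for each $\sigma\in\Sigma$;
- a copy of $C_0$ and a copy of $P_N$;
- a *hub*, adjacent to all the ports and to all vertices of these two copies.

The cliques have distinct sizes, all greater than $2|\Sigma|+2N$. There are no other edges.

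A *labelled graph* is a graph $X$ with $V(X)\subseteq\Sigma$. Labelled graphs are not identified up to isomorphism, and an edgeless one is written as its set of labels. We write $X\preceq Y$ if $V(X)\subseteq V(Y)$ and $Y$ induces $X$ on $V(X)$. Let $R[X]$ be the connected graph obtained from $R+X$ by joining each vertex $\sigma$ of $X$ to the port of $Q_\sigma$.

**Lemma 22.** *If $X\preceq Y$, then $R[Y]$ contains exactly one induced copy of $R[X]$, the obvious one. Otherwise it contains none.*

*Proof.* Consider an induced embedding of $R[X]$ into $R[Y]$. Apart from the non-port vertices of the cliques, $R[Y]$ has at most $2|\Sigma|+2N$ vertices. So the image of $Q_\sigma$ contains a non-port vertex of some $Q_\tau$, and hence lies inside $Q_\tau$. Going from the largest clique downwards, we see that every $Q_\sigma$ is mapped onto itself.

The hub is the only vertex with neighbours in two of the cliques, so it is fixed. Then so are the ports. The other neighbours of the hub are the vertices of $C_0$ and $P_N$, and this set is mapped onto itself. Finally, a vertex $\sigma$ of $X$ must go to a neighbour of the port of $Q_\sigma$ which lies outside $Q_\sigma$ and is not the hub. The only candidate is the vertex $\sigma$ of $Y$. ∎

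In particular, distinct labelled graphs give non-isomorphic graphs $R[X]$. Moreover, if $v(Y)=v(X)+v(B)$, then
$$c(R[X],B;R[Y])=\begin{cases}1&\text{if }X\preceq Y\text{ and }Y-V(X)\cong B,\\0&\text{otherwise.}\end{cases}\tag{6}$$

### 7.3 The system

Choose connected induced subgraphs $C_0\subset C_1\subset\dots\subset C_\ell=R$, each with one vertex more than the previous one. Add the hub first, then a port, then the rest of its clique, and then the remaining vertices. The graph $C_i$ with $N$ vertices contains a clique on $N-v(q)-1=2h>h+1$ vertices. So no $C_i$ is one of the $B_t$.

For $1\le t\le T$, put
$$X_t=\{a_t,b_t\}\ \text{ if }\varepsilon_t=1,\qquad X_t=\{a_t,b_{t-1}\}\ \text{ if }\varepsilon_t=-1.$$
Let $Y_{t,0}$ be $X_t$ together with a disjoint copy of $B_t$ on the labels $u_1,\dots,u_N$. We dismantle it one vertex at a time. For this $t$, let $u_{N+1}$ denote the $b$-label of $X_t$. For $1\le j\le N+1$, let $Y_{t,j}$ be obtained from $Y_{t,j-1}$ by deleting $u_j$ and adding the isolated vertex $u_j'$. Every $Y_{t,j}$ has $N+2$ vertices.

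The hidden graphs are $C_0,\dots,C_\ell$ and the graphs $R[X]$, where $X$ is one of
$$\{a_0\},\qquad\{a_i,b_i\}\ \ (0\le i\le T),\qquad\{a_i,b_{i-1}\}\ \ (1\le i\le T),\qquad Y_{t,j}\ \ (1\le t\le T,\ 0\le j\le N+1).$$
Neither $K_1$ nor any $B_t$ is hidden. Abbreviate $\delta_{R[X]}$ to $\delta_X$, and put $d=\delta_R$. The pairs of the system are listed below with their limit equations, in which we have substituted $x_{K_1}=1$.

| Pair | Limit equation |
|---|---|
| $(C_i,K_1)$, $0\le i<\ell$ | $\delta_{C_i}=c_i\,\delta_{C_{i+1}}$, for some $c_i>0$ |
| $(R,K_1)$ | $d=\delta_{\{a_0\}}$ |
| $(R[\{a_0\}],K_1)$ | $\delta_{\{a_0\}}=\delta_{\{a_0,b_0\}}$ |
| $(R[\{b_{i-1}\}],K_1)$, $1\le i\le T$ | $0=\delta_{\{a_{i-1},b_{i-1}\}}+\delta_{\{a_i,b_{i-1}\}}$ |
| $(R[\{a_i\}],K_1)$, $1\le i\le T$ | $0=\delta_{\{a_i,b_{i-1}\}}+\delta_{\{a_i,b_i\}}$ |
| $(R[X_t],B_t)$, $1\le t\le T$ | $x_{B_t}\,\delta_{X_t}=\delta_{Y_{t,0}}$ |
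| $(R[Y_{t,j}-u_j'],K_1)$, $1\le t\le T$, $1\le j\le N+1$ | $0=\delta_{Y_{t,j-1}}+\delta_{Y_{t,j}}$ |
| $(R[\{u_1',\dots,u_{N+1}'\}],K_1)$ | $0=\sum_t\delta_{Y_{t,N+1}}$ |

The first row is correct because $C_{i+1}$ is the only hidden graph with its number of vertices. The other rows follow from (6). We check the last three.

- If $X_t\preceq Y_{t',j}$, then $t'=t$ because of the label $a_t$. For $j\ge1$ the remaining vertices include the isolated vertex $u_1'$, so they do not induce $B_t$.
- If $Y_{t,j}-u_j'\preceq Y_{t',j'}$, then again $t'=t$. The labels $u_1',\dots,u_{j-1}'$ force $j'\ge j-1$. For $j\le N$, the label $u_{j+1}$ forces $j'\le j$.
- The label $u_{N+1}'$ occurs only in the graphs $Y_{t,N+1}$.

In the last two rows the first graph has $N+1$ labels, so it is not hidden and the left side is $0$.

Reading the table downwards, we find that each $\delta_{C_i}$ is a positive multiple of $d$, that $\delta_{\{a_0\}}=\delta_{\{a_i,b_i\}}=d$ and $\delta_{\{a_i,b_{i-1}\}}=-d$, and that
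$$\delta_{Y_{t,j}}=(-1)^j\,\varepsilon_t\,x_{B_t}\,d.$$
The last row is the only further condition. This proves:

**Lemma 23.** *Let the parameters be $x_B=\varphi(B)$ for a limit $\varphi$. If $g(\varphi)\ne0$, the only solution of the limit equations is zero. If $g(\varphi)=0$, the solutions form a line, and every nonzero solution has $d\ne0$ and $\delta_{C_0}\ne0$.*

### 7.4 Proof of Theorem 2

Let $V$ be the set of views of this system. We show that $V\to_{\lim}q$ if and only if $(\star)$ holds.

*Suppose $(\star)$ holds,* and let the limits $\varphi,\varphi'$ agree on $V$. By Lemma 13, their difference $\delta$ solves the limit equations. Assume that $\delta\ne0$. Lemma 23 then gives $g(\varphi)=0$ and $d\ne0$.

Since $d\ne0$, one of $\varphi(R),\varphi'(R)$ is positive. The path $P_N$ is both an induced subgraph of $R$ and a view, so $\varphi(P_N)=\varphi'(P_N)>0$. Now Lemma 21(1) gives $g(\varphi)>0$, a contradiction. Hence $\delta=0$, and $\varphi(q)=\varphi'(q)$ by Lemma 7.

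*Suppose $(\star)$ fails.* Let $\psi$ be a limit whose restriction to $\mathcal C_k$ is the centre of the cube $Q$ of Corollary 9. By Lemma 21(2), there are a limit $\varphi_1$ and weights $\lambda_0>0$ and $\lambda_1\ge0$, with sum $1$, such that
$$\lambda_0^N\,g(\psi)+\lambda_1^N\,g(\varphi_1)=0.$$
Let $\varphi$ be the corresponding mixture of $\psi$ and $\varphi_1$. All the $B_t$ are connected and have $N$ vertices, so $g(\varphi)=0$ by (1).

Take a nonzero solution $\delta$ from Lemma 23, and extend it by zero to $\mathcal C_k$. Scale it down until the point
$$\big(\psi(C)-\delta_C/\lambda_0^{v(C)}\big)_{C\in\mathcal C_k}$$
lies in $Q$. This point is the restriction of some limit $\psi'$. Let $\varphi'$ be the mixture of $\psi'$ and $\varphi_1$ with the same weights.

By (1), we have $\varphi(C)-\varphi'(C)=\delta_C$ for all $C\in\mathcal C_k$. So $\varphi$ and $\varphi'$ agree on $V$, by Lemma 13. But Lemma 7 gives $\varphi(q)-\varphi'(q)=\alpha_{C_0}\delta_{C_0}\ne0$. ∎

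## Appendix A. Proofs of the tools from Section 2.

### A.1 Proof of Lemma 7

Let $q_1,\dots,q_r$ be the components of $q$. Each of them has positive size. Consider tuples $(H_1,\dots,H_r)$ in which $H_i$ is a copy of $q_i$ in $G$. The number of tuples in which no two copies touch is a fixed positive multiple of $\#(q,G)$. By inclusion and exclusion, it equals
$$\sum_\Gamma(-1)^{|E(\Gamma)|}N_\Gamma.$$
Here $\Gamma$ ranges over the graphs on $\{1,\dots,r\}$, and $N_\Gamma$ counts the tuples in which $H_i$ touches $H_j$ for every edge $ij$ of $\Gamma$.

The number $N_\Gamma$ is a product over the components of $\Gamma$. Sorting tuples by their union shows that each factor is a linear combination of connected counts. The graphs counted in a factor have size at most the sum of the corresponding $|q_i|$, and at most $v(q)$ vertices. So disconnected graphs $\Gamma$ contribute only to $\Pi$.

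Up to a positive factor, $\alpha_C$ is therefore a sum over the tuples whose union is $C$. Each such tuple contributes $\sum_\Gamma(-1)^{|E(\Gamma)|}$, taken over the connected spanning subgraphs $\Gamma$ of its touching graph. This is the linear coefficient of the chromatic polynomial of a connected graph on $r$ vertices. It is nonzero and has sign $(-1)^{r-1}$ [18]. Hence $\alpha_C\ne0$ whenever $C$ is such a union.

A connected union of size $|q|$ exists. For $\mathrm{sub}$, glue the components at one vertex. For $\mathrm{ind}$, connect them by edges.

For $\mathrm{ind}$, the graphs in each monomial have at most $v(q)$ vertices in total. Dividing by $v(G)^{v(q)}$ and passing to the limit gives the last statement. ∎

### A.2 Proof of Corollary 9

Let $G^{(m)}$ be an $m$-vertex blow-up of $G$ with parts as equal as possible. As $m$ grows, $\mathrm{sub}(C,G^{(m)})/m^{v(C)}$ tends to $t(C,G)/\mathrm{aut}(C)$. By Fact 8, the vectors of these limiting values are dense in some cube. Finitely many of them approximate every point of the cube within $\eta/2$. The blow-ups of the corresponding graphs prove the claim for $\mathrm{sub}$.

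For $\mathrm{ind}$, use
$$\mathrm{sub}(C,G)=\sum_{C'\in\mathcal C_k,\ v(C')=v(C)}\mathrm{sub}(C,C')\,\mathrm{ind}(C',G).$$
This is an invertible linear change of coordinates which commutes with the normalization, and the image of a cube contains a cube. The last statement follows by passing to a convergent subsequence. ∎

### A.3 Proof of Lemma 10

Order $\mathcal C_k$ by the number of vertices, and then by the number of edges. The matrix $(\#(C,C'))_{C,C'\in\mathcal C_k}$ is then triangular, with ones on the diagonal. So every integer vector is the difference of the count vectors of two disjoint unions of graphs from $\mathcal C_k$. Adding isolated vertices makes their numbers of vertices equal. It remains to control this number.

Let the cube $Q$ have centre $y$ and side $2\varepsilon$, and fix an integer $a\ge1/\varepsilon$. We may assume that $n$ is a power of two. Put $m=an$. Both $y+(\delta_C/m^{v(C)})_C$ and $y$ lie in $Q$.

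Apply Corollary 9 to these two points, with $\eta=(2a)^{-k}/2$. If $n$ exceeds a constant $n_0$, we obtain $m$-vertex graphs $H,H'$ such that
$$\big|\delta_C-(\#(C,H)-\#(C,H'))\big|\le(2a)^{-k}(an)^{v(C)}\le(n/2)^{v(C)}.$$
Repeat with the remaining error in place of $\delta$ and $n/2$ in place of $n$, until $n\le n_0$. The final error belongs to a fixed finite set of integer vectors. By the first paragraph, it is realized by two graphs of bounded size.

Let $G$ and $G'$ be the disjoint unions of the first and of the second graphs of all the pairs obtained. Each has at most $2an+O(1)$ vertices. ∎

## Appendix B. Proof of Proposition 5.

(1) By Lemma 7 and (3), we can compute a polynomial $\Psi$ expressing the count of $q$ in terms of connected counts. In the limit case, substitute $1$ for the variable of $K_1$. We claim that a set $V$ of connected views determines $q$ exactly when every variable occurring in $\Psi$ belongs to $V$.

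One direction is clear. For the other, let $C\notin V$ occur in $\Psi$, and let $k\ge2$ bound the numbers of vertices of $q$ and of the views.

In the exact case, the count vectors on $\mathcal C_k\cup\{K_1\}$ are closed under addition. As in A.3, they generate the whole integer lattice as a group. So they contain translates of arbitrarily large grids. Writing $e_C$ for the unit vector of $C$, the nonzero polynomial $\Psi(y+e_C)-\Psi(y)$ cannot vanish on all these grids. This gives a counterexample.

In the limit case, vary the coordinate $C$ inside the cube of Corollary 9.

(2) The density of $K_1$ is constant, so $V\to_{\lim}K_1$ always holds.

Comparing $K_1$ with the graph without vertices shows that $V\to_{\rm ind}K_1$ exactly when $K_1\in V$.

Comparing $K_2$ with $K_1$, and $K_2$ with $K_1+K_1$, shows that $V\to_{\rm ind}K_2$ requires $K_2\in V$ or $\{K_1,K_1+K_1\}\subseteq V$. Either condition is also sufficient. The query $K_1+K_1$ is handled by complementation.

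(3) This is the argument of [8], with Fact 8 supplying the counterexamples. In a limit, the subgraph density of $F$ is a constant multiple of its homomorphism density $t(F)$, which is multiplicative over components.

Let $\vec F$ list the multiplicities of the components of $F$ other than $K_1$. Let $V_q$ be the set of views that have a homomorphism to $q$. We claim that determinacy holds exactly when $\vec q$ lies in the span of $\{\vec F:F\in V_q\}$.

Suppose that $\vec q=\sum_{F\in V_q}\gamma_F\vec F$. Let two limits agree on $V$, with $t(q)>0$ in at least one of them. Every $F\in V_q$ is a subgraph of a blow-up of $q$, so $t(F)>0$ by supersaturation [3]. Then $t(q)=\prod_F t(F)^{\gamma_F}$ in both limits.

Suppose that $\vec q$ is outside the span. Consider limits of categorical products $G\times q$, for which $t(F,G\times q)=t(F,G)\,t(F,q)$. The views outside $V_q$ vanish on them. By Fact 8, the densities of those $C\in\mathcal C_k$ that map to $q$ fill an open set of positive vectors. Move their logarithms slightly, in a direction orthogonal to every $\vec F$ with $F\in V_q$ but not to $\vec q$. This changes $t(q)$ and preserves all the views. ∎
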